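# Bayesian learning of an unobservable output with unknown test errors: optimal risk and number of tests

Claude

*Autonomous unpublished manuscript*

**Abstract:** A binary output is never observed, but for each of $n$ individuals we see covariates and $k$ repetitions of a weak test. Ghattas, Perera and Piccini proved that the MAP classifier is consistent when the covariates take finitely many values and the parameters of the model are known. We let the parameters be unknown $s$-smooth functions of $d\ge 0$ continuous covariates, and we give matching upper and lower bounds for the logarithm of the best attainable ratio to the Bayes error. The ratio can tend to one if and only if $n/k^{1+d/s}\to\infty$. An explicit classifier reaches a prescribed error with the least possible number of tests, up to an additive constant, and with a sample size of optimal order. For finitely many covariate values we compute the exact critical value of $n/k$: below it the ratio is exponentially large, and above it the ratio is bounded.

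**Keywords:** Bayesian learning, unobservable output, MAP, binomial mixture, competitive minimax risk.

## 1 Introduction

When a disease has no reference diagnosis, the status $Y$ of a patient has to be inferred from repetitions of an imperfect test. The error rates of the test vary with covariates $X$, such as sex, age or weight, and they must be learned from the same unlabelled patients. One then needs to know how many tests and how many patients are required.

Ghattas, Perera and Piccini [8] studied this problem for $X$ in a finite set. Their main result (Theorem 4.2 there) states that the maximum a posteriori (MAP) classifier has error probability below $\varepsilon$ once the number of tests exceeds a bound obtained from Bernstein's inequality. That classifier uses the true parameters. They also construct consistent estimates, but they do not bound the error of the classifier that uses them. Consistency is not enough for this purpose: the Bayes error is exponentially small in $k$, so very rare samples may determine the risk.

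The closest sharper result we know is due to Gao, Lu and Zhou [7], in the model of Dawid and Skene [5], where each test has its own error rates and there are no covariates. With known rates they find the optimal error $\exp\{-(1+o(1))kI\}$, where $I$ is a Chernoff information. With sufficiently accurate estimates they obtain the same bound with probability tending to one. Singer et al. [12] use such exponential bounds with known rates that depend on covariates. Royer-Carenzi, Lorenzo and Pudlo [11] compare classifiers for replicated tests without covariates. These results do not determine the price of estimating the parameters.

We measure this price by the ratio between the error probability of a classifier and that of the MAP rule with the true parameters. This is the competitive minimax criterion of Feder and Merhav [6]. The main theorem of [8] is improved in three ways.

- The parameters are unknown and the covariates may be continuous. We bound the ratio for every $n$ and $k$, and prove a matching lower bound for all classifiers (Theorem 4.2).
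- The number of tests needed for error $\varepsilon$ is optimal up to an additive constant. A sample size of order $(\log(1/\varepsilon))^{1+d/s}$ is necessary and sufficient for this (Corollary 4.3).
- In the finite setting of [8], we find the exact exponential growth rate of the ratio when $n/k$ converges (Theorem 5.1).

Our estimator combines the factorial moments of Blischke [3] with local polynomials, truncated by an eigenvalue condition as in Audibert and Tsybakov [1]. Large deviation criteria in nonparametric regression were studied by Korostelev [9]. A threshold on the ratio of training size to test length appears, for a Neyman–Pearson problem with labelled data, in Boroumand and Guillén i Fàbregas [4].

Section 2 describes the model and the classifier. Section 3 studies the estimates and Section 4 proves the main theorem. Section 5 computes the critical sample size in the finite case, and Section 6 discusses what remains open.

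## 2 The empirical MAP classifier

### 2.1 Notations and definitions

The covariate takes values in $S_X=F\times[0,1]^d$, where $F$ is finite, $d\ge0$, and $S_X$ has at least two points. Its law $\pi$ has a density between two positive constants $\pi_0$ and $\pi_1$ with respect to the product of counting and Lebesgue measures. The setting of [8] is $d=0$, and there we take $\pi_0=\min_x\pi(x)$.

Let $\alpha(x)$ and $\beta(x)$ be the false positive and false negative rates of the test. Write
$$\theta(x)=(a(x),b(x),p(x))=\big(\alpha(x),\,1-\beta(x),\,P(Y=1\mid X=x)\big).$$
We have $n\ge2$ independent, identically distributed individuals. Given $(X_i,Y_i)$, the $k\ge3$ tests of individual $i$ are independent Bernoulli variables with parameter $q_i$. Here $q_i=a(X_i)$ if $Y_i=0$ and $q_i=b(X_i)$ if $Y_i=1$. The number of positive tests is $Z_i$. Only the covariates and the tests are observed.

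Fix $0<m<M<1/2$ and $0<\kappa<1/2$, and set
$$A=[m,M],\qquad B=[1-M,1-m],\qquad \Theta=A\times B\times[\kappa,1-\kappa].$$
Fix also $s>0$ and $L\ge1$, and let $\ell$ be the largest integer strictly below $s$. The class $\mathcal H$ consists of the maps $\theta:S_X\to\Theta$ whose components are $s$-Hölder on each copy of $[0,1]^d$. This means that their partial derivatives of order at most $\ell$ are bounded by $L$, and those of order $\ell$ are $(s-\ell)$-Hölder with constant $L$. For $d=0$ there is no smoothness condition. We put
$$D=d/s.$$
The letters $c,C$ denote positive constants that depend only on $F,d,s,L,m,M,\kappa,\pi_0,\pi_1$, unless stated otherwise. Unnumbered constants may change from line to line, and $\asymp$ means equality up to such constants.

Let $P_q(z)=\binom kz q^z(1-q)^{k-z}$. For $\vartheta=(a,b,p)\in\Theta$ define
$$f_0^\vartheta(z)=(1-p)P_a(z),\qquad f_1^\vartheta(z)=pP_b(z),\qquad \mathcal E_k(\vartheta)=\sum_{z=0}^k\min\{f_0^\vartheta(z),f_1^\vartheta(z)\}.$$
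The rule $\mathrm{MAP}(\vartheta)$ predicts $1$ when $f_1^\vartheta(z)\ge f_0^\vartheta(z)$.

A classifier $\hat Y=(\hat Y_1,\dots,\hat Y_n)$ is any function of the observations, possibly randomized. Its risk and the Bayes error are
$$R_\theta(\hat Y)=\frac1n\sum_{i=1}^nP(\hat Y_i\ne Y_i),\qquad R^*_\theta(k)=\int\mathcal E_k(\theta(x))\,\pi(dx).$$
Given $(X_i,Z_i)$, the order of the tests of individual $i$ is uniform. Both this order and the data of the other individuals are conditionally independent of $Y_i$. Hence, with $\chi_i(x,z)=P(\hat Y_i=1\mid X_i=x,Z_i=z)$,
$$P(\hat Y_i\neq Y_i)=\int\sum_z\Big[f_0^{\theta(x)}(z)\chi_i(x,z)+f_1^{\theta(x)}(z)\big(1-\chi_i(x,z)\big)\Big]\pi(dx).\tag{1}$$
Moreover, $\chi_i(x,z)$ is the expectation of a $[0,1]$-valued function of the other individuals' data, and this function does not depend on $\theta$.

By (1), $R_\theta(\hat Y)\ge R_\theta^*(k)$. Equality holds for the classifier of [8] with the true parameters and threshold $\eta=1/2$. The quantity we study is
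$$\Lambda(n,k)=\inf_{\hat Y}\ \sup_{\theta\in\mathcal H}\ \log\frac{R_\theta(\hat Y)}{R^*_\theta(k)}.$$
It will be governed by the following scale, defined for real $n>0$:
$$\rho(n,k)=\max\big\{r\in(0,1]:\ nr^D\min(1,kr^2)\le\max(1,kr)\big\}.\tag{2}$$
Comparing each term of the minimum with each term of the maximum gives
$$\rho(n,k)=\min\Big\{1,\ \max\big\{(nk)^{-1/(D+2)},\ n^{-1/(D+1)},\ \rho_0\big\}\Big\}.\tag{3}$$
Here $\rho_0=1$ if $n\le k$, $\rho_0=(k/n)^{1/(D-1)}$ if $n>k$ and $D>1$, and $\rho_0=0$ otherwise.

### 2.2 Constructing the classifier

We describe the prediction for individual $1$, with $X_1=x$. The others are treated symmetrically. The estimate of $\theta(x)$ uses only individuals $2,\dots,n$.

For $l=1,2,3$, the statistic $U_{il}=\binom{Z_i}{l}/\binom kl$ has mean $q_i^l$ given $(X_i,Y_i)$. Introduce the functions
$$w_0=-ab,\qquad w_1=a+b,\qquad v=(1-p)a+pb.$$
Both $q=a$ and $q=b$ satisfy
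$$\begin{pmatrix}1&q\\ q&q^2\end{pmatrix}\begin{pmatrix}w_0\\ w_1\end{pmatrix}=\begin{pmatrix}q^2\\ q^3\end{pmatrix}.\tag{4}$$
This identity holds whatever the hidden label is, so we can solve an empirical version of it locally.

For $r\in(0,1]$, let $W$ be the set of points that have the same discrete part as $x$ and whose continuous part is within $r^{1/s}$ of that of $x$ in the supremum norm. Let $J=\{i\ge2:X_i\in W\}$ and $N=|J|$. For $i\in J$, let $\varphi_i$ be the vector of monomials of degree at most $\ell$ in the continuous coordinates of $(X_i-x)/r^{1/s}$, with the constant monomial first. When $d=0$, we have $W=\{x\}$ and $\varphi_i=1$. Set
$$H=\frac1N\sum_{i\in J}\begin{pmatrix}1&U_{i1}\\ U_{i1}&U_{i2}\end{pmatrix}\otimes\varphi_i\varphi_i^T,\qquad g=\frac1N\sum_{i\in J}\begin{pmatrix}U_{i2}\\ U_{i3}\end{pmatrix}\otimes\varphi_i,$$
$$H_0=\frac1N\sum_{i\in J}\varphi_i\varphi_i^T,\qquad g_0=\frac1N\sum_{i\in J}U_{i1}\varphi_i .$$

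Call $r$ **$\mu$-admissible** if $N\ge\mu nr^D$ and $\lambda_{\min}(H)\ge\mu$. In that case also $\lambda_{\min}(H_0)\ge\mu$, since $H_0$ is a diagonal block of $H$. Let $\hat w_0,\hat w_1$ be the first coordinates of the two blocks of $H^{-1}g$, and let $\hat v$ be the first coordinate of $H_0^{-1}g_0$. Writing $\Pi$ for projection on an interval, define $\hat\theta_r=(\hat a,\hat b,\hat p)$ by
$$\hat a=\Pi_A\frac{\hat w_1-\sqrt{(\hat w_1^2+4\hat w_0)_+}}2,\quad \hat b=\Pi_B\frac{\hat w_1+\sqrt{(\hat w_1^2+4\hat w_0)_+}}2,\quad \hat p=\Pi_{[\kappa,1-\kappa]}\frac{\hat v-\hat a}{\hat b-\hat a}.\tag{5}$$

The procedure is given in Table 1. Its two constants $\mu_0$ and $\gamma$ are fixed in the proofs of Theorems 3.1 and 4.2.

| Step | Operation |
|---|---|
| 1 | Set $h=\rho(\gamma n,k)$ and $r_j=2^jh$ for $j\ge0$. |
| 2 | Take the first $\mu_0$-admissible $r_j<1$ and set $\hat\theta=\hat\theta_{r_j}$. |
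| 3 | If there is none, set $\hat\theta=(m,1-m,1/2)$, which gives the majority vote. |
| 4 | Apply $\mathrm{MAP}(\hat\theta)$ to $Z_1$. |

**Table 1** The empirical MAP classifier.

## 3 Estimation of the parameters

The distance between parameters that matters for classification is
$$\delta(\vartheta,\vartheta')=\frac{2k}m\max\{|a-a'|,|b-b'|\}+\frac2\kappa|p-p'|.$$
We need its exponential moments. We use McDiarmid's inequality [10]: if $G$ is a function of independent variables, and changing the $j$-th one changes $G$ by at most $c_j$, then $P(G-EG\ge u)\le\exp(-2u^2/\sum_j c_j^2)$.

**Theorem 3.1.** *The following hold uniformly in $\theta\in\mathcal H$, $x\in S_X$, $r\in(0,1]$, $n\ge2$ and $k\ge3$.*

1. *There are positive constants $\mu_0,c_1,C_1$ such that*
$$P(r\text{ is not }\mu_0\text{-admissible})\le C_1e^{-c_1nr^D}.$$
2. *Let $\sigma^2=k/(nr^D)$. For each $\mu>0$ there is a constant $C$, depending also on $\mu$, such that*
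$$\Big\|\big(e^{\delta(\hat\theta_r,\theta(x))}-1\big)\mathbf 1_{\{r\text{ is }\mu\text{-admissible}\}}\Big\|_2\le C(kr+\sigma)\,e^{C(kr+\sigma^2)}.$$

**Proof.** i) Given $N\ge1$, the matrix $H$ is an average of $N$ independent matrices with entries bounded by one. Their common mean is $E[\Sigma(X)\otimes\varphi\varphi^T\mid X\in W]$, where
$$\Sigma=(1-p)\begin{pmatrix}1&a\\ a&a^2\end{pmatrix}+p\begin{pmatrix}1&b\\ b&b^2\end{pmatrix}.$$
This matrix has determinant $p(1-p)(b-a)^2\ge c$ and trace at most $2$, so $\lambda_{\min}(\Sigma)\ge c$.

After centring at $x$ and rescaling by $r^{1/s}$, the set $W$ lies in $[-1,1]^d$ and contains a cube of side $1/2$ with a vertex at the origin. The conditional density of the rescaled covariate is at least $\pi_0/(2^d\pi_1)$. The Gram matrix of the monomials on each of the $2^d$ possible cubes is positive definite. Therefore $\lambda_{\min}(E[H\mid N])\ge c$. Also $EN\ge(n-1)\pi_02^{-d}r^D\ge cnr^D$.

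Choose $\mu_0$ so that these two lower bounds are at least $2\mu_0$ and $2\mu_0nr^D$. The binomial variable $N$ satisfies $P(N\le EN/2)\le e^{-EN/8}$. McDiarmid's inequality, applied to each entry of $H$, gives $P(\lambda_{\min}(H)<\mu_0\mid N)\le Ce^{-cN}$. Together these prove i).

ii) The functions $w_0,w_1,v$ are $s$-Hölder with constant $C$. By Taylor's formula, for each such function $f$ there is a vector $\mathbf c_f$ with first coordinate $f(x)$ such that
$$|\mathbf c_f|\le C,\qquad |f(X_i)-\varphi_i^T\mathbf c_f|\le Cr\quad(i\in J).\tag{6}$$
Consider the residual
$$\xi=g-H\begin{pmatrix}\mathbf c_{w_0}\\ \mathbf c_{w_1}\end{pmatrix}=\frac1N\sum_{i\in J}\left[\begin{pmatrix}U_{i2}\\ U_{i3}\end{pmatrix}-\begin{pmatrix}1&U_{i1}\\ U_{i1}&U_{i2}\end{pmatrix}\begin{pmatrix}\varphi_i^T\mathbf c_{w_0}\\ \varphi_i^T\mathbf c_{w_1}\end{pmatrix}\right]\otimes\varphi_i .$$
By (4) and (6), its mean given all covariates and all labels has norm at most $Cr$. Let $\xi^\circ$ be $\xi$ minus this mean. Changing one test changes $U_{il}$ by at most $l/k$, and hence $\xi$ by at most $C/(Nk)$. The $Nk$ tests are conditionally independent, so
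$$P\big(|\xi^\circ|>u\mid (X_i,Y_i)_{i\ge2}\big)\le Ce^{-cNku^2}.$$

Next let $\zeta=g_0-H_0\mathbf c_v$. Given the covariates, it is an average of $N$ independent bounded vectors, and its mean has norm at most $Cr$ by (6). Its centred version satisfies $P(|\zeta^\circ|>u\mid (X_i)_{i\ge2})\le Ce^{-cNu^2}$.

Put $V=k|\xi^\circ|+|\zeta^\circ|$, and condition on covariates for which $N\ge\mu nr^D$. Then $P(V>u)\le Ce^{-cu^2/\sigma^2}$. Integrating this tail gives
$$\|V\|_4\le C\sigma,\qquad Ee^{tV}\le Ce^{Ct^2\sigma^2}\quad(t>0).\tag{7}$$

If $r$ is $\mu$-admissible, then $|\hat w_l-w_l(x)|\le|\xi|/\mu$ for $l=0,1$, and $|\hat v-v(x)|\le|\zeta|/\mu$. The true discriminant is $w_1^2+4w_0=(b-a)^2\ge(1-2M)^2$. Thus (5) gives
$$|\hat a-a(x)|+|\hat b-b(x)|\le C|\xi|$$
when $|\xi|\le1$, and this inequality is trivial when $|\xi|>1$. Since $\hat b-\hat a\ge1-2M$, we also get $|\hat p-p(x)|\le C(|\xi|+|\zeta|)$. Hence $\delta(\hat\theta_r,\theta(x))\le C(kr+V)$. The result follows from $e^\delta-1\le\delta e^\delta$, the Cauchy–Schwarz inequality and (7). $\square$

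## 4 Optimality of the MAP classifier

Let $\mathrm{kl}(u,q)=u\log\frac uq+(1-u)\log\frac{1-u}{1-q}$. For $a<b$, let $t(a,b)\in(a,b)$ be the unique solution of $\mathrm{kl}(t,a)=\mathrm{kl}(t,b)$. The common value is the Chernoff information
$$I(a,b)=\min_{0\le u\le1}\max\{\mathrm{kl}(u,a),\mathrm{kl}(u,b)\}.$$
On $A\times B$ it is bounded above and below by positive constants. We will use the identity
$$P_q(z)=P_{z/k}(z)\,e^{-k\,\mathrm{kl}(z/k,q)}.\tag{8}$$
By Stirling's formula, $P_{z/k}(z)\ge ck^{-1/2}$ for all $z$, and $P_{z/k}(z)\le Ck^{-1/2}$ when $m/2\le z/k\le1-m/2$.

The first part of the next lemma is a uniform version of a classical estimate [2]. The second is a likelihood comparison of the kind used in [7].

**Lemma 4.1.** *Let $\vartheta=(a,b,p)$ and $\vartheta'$ belong to $\Theta$.*

1. *$\mathcal E_k(\vartheta)\asymp k^{-1/2}e^{-kI(a,b)}$.*
2. *Under $\vartheta$, the error probability of $\mathrm{MAP}(\vartheta')$ is at most $e^{\delta(\vartheta,\vartheta')}\mathcal E_k(\vartheta)$.*

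**Proof.** i) Write $t=t(a,b)$ and $I=I(a,b)$. At $t$ the slope of $\mathrm{kl}(\cdot,a)$ is positive and that of $\mathrm{kl}(\cdot,b)$ is negative. By compactness both are bounded away from zero. Convexity then gives
$$\max\{\mathrm{kl}(u,a),\mathrm{kl}(u,b)\}\ge I+c|u-t|.$$
By (8), the terms of $\mathcal E_k(\vartheta)$ with $m/2\le z/k\le1-m/2$ sum to at most
$$Ck^{-1/2}e^{-kI}\sum_ze^{-c|z-kt|}\le Ck^{-1/2}e^{-kI}.$$
The remaining terms sum to at most $(k+1)e^{-kI-ckm/2}$. For the lower bound, keep only the integer $z$ nearest to $kt$. Both divergences at $z/k$ are at most $I+C/k$, and (8) concludes.

ii) For all $y$ and $z$ we have $|\log f_y^\vartheta(z)-\log f_y^{\vartheta'}(z)|\le\delta/2$. So the error probabilities of any fixed rule under $\vartheta$ and under $\vartheta'$ differ by a factor of at most $e^{\delta/2}$. Pass from $\vartheta$ to $\vartheta'$, use that $\mathrm{MAP}(\vartheta')$ is at least as good as $\mathrm{MAP}(\vartheta)$ under $\vartheta'$, and pass back to $\vartheta$. $\square$

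We can now state the main result.

**Theorem 4.2.** *There are positive constants $\gamma,c,C,k_0$ with the following properties.*

1. *For all $n\ge2$, $k\ge3$ and $\theta\in\mathcal H$, the classifier of Table 1 satisfies*
$$R_\theta(\hat Y)\le e^{Ck\rho(\gamma n,k)}\,R_\theta^*(k).$$
2. *For all $n\ge2$, $k\ge k_0$ and every classifier $\hat Y$, some $\theta\in\mathcal H$ satisfies*
$$R_\theta(\hat Y)\ge e^{ck\rho(Cn,k)}\,R_\theta^*(k).$$

With (3), the theorem gives the orders in Table 2. In particular, for $k\ge k_0$,
$$\Lambda(n,k)\to0\quad\Longleftrightarrow\quad n/k^{1+d/s}\to\infty .$$

| Sample size | Order of $\Lambda(n,k)$ |
|---|---|
| $n\le ck$ | $k$ |
| $ck\le n\le k^{(D+1)/2}$, when $D>1$ | $k\,(k/n)^{1/(D-1)}$ |
| $\max\{Ck,k^{(D+1)/2}\}\le n\le k^{D+1}$ | $k\,n^{-1/(D+1)}$ |
| $n\ge\max\{Ck,k^{D+1}\}$ | $(k^{D+1}/n)^{1/(D+2)}$ |

**Table 2** The logarithm of the optimal ratio to the Bayes error, for $k\ge k_0$.

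**Proof.** i) Fix $x$ and write $\delta=\delta(\hat\theta,\theta(x))$. Given $X_1=x$, the estimate $\hat\theta$ is independent of $(Y_1,Z_1)$. By Lemma 4.1 ii), it suffices to prove $Ee^\delta\le e^{Ckh}$ uniformly in $x$. We always have $\delta\le Ck$, so we may assume $h<1$.

Let $\gamma\le1$. By (2) and continuity, $\gamma nr^D\min(1,kr^2)\ge\max(1,kr)$ for every $r\in[h,1]$. Hence
$$\gamma nr^D\ge\max\Big\{kr,\ \frac1r,\ \frac1{kr^2}\Big\}\qquad(h\le r\le1).\tag{9}$$
For these $r$ we get $\sigma^2\le\min(kr,k^2r^2)$. The bound of Theorem 3.1 ii), with $\mu=\mu_0$, is then at most $C_2kre^{C_2kr}$, where $C_2$ does not depend on $\gamma$.

Let $j^*$ be the first index with $r_{j^*}\ge1$, and regard the value in Step 3 as the estimate of index $j^*$. After enlarging $C_2$, the same bound holds for it with $r=r_{j^*}$, because $\delta\le Ck$.

The estimate of index $j+1$ is used only if $r_j$ is not admissible. The Cauchy–Schwarz inequality and Theorem 3.1 i) give
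$$Ee^\delta-1\le C_2khe^{C_2kh}+2C_2\sqrt{C_1}\sum_{j<j^*}kr_j\exp\Big(2C_2kr_j-\frac{c_1}2nr_j^D\Big).$$
Now fix $\gamma=\min\{1,c_1/(4C_2+2)\}$. Using (9) at $r_j$ and at $h$, and $r_j^D\ge h^D$, we obtain
$$\frac{c_1}2nr_j^D\ge(2C_2+1)\gamma nr_j^D\ge2C_2kr_j+\frac1h .$$
Since $\sum_{j<j^*}r_j<2$, the sum above is at most $2ke^{-1/h}\le2kh$. Thus $Ee^\delta\le1+Ckhe^{Ckh}\le e^{2Ckh}$, which proves i).

ii) We use Assouad's method [13], with perturbations chosen to leave the Chernoff information unchanged. This keeps the order of the Bayes error fixed while the decision threshold moves.

*A level curve of $I$.* Let $a_*=(m+M)/2$ and $I_*=\mathrm{kl}(1/2,a_*)$. By the implicit function theorem there are $\nu_0\in(0,(1/2-M)/2)$ and smooth functions $\mathsf a(t)\in A$, $\mathsf b(t)\in B$ on $|t-1/2|\le\nu_0$ such that
$$\mathrm{kl}(t,\mathsf a(t))=\mathrm{kl}(t,\mathsf b(t))=I_* .$$
Thus $I(\mathsf a(t),\mathsf b(t))=I_*$. For $|u-1/2|\le\nu_0$, $a\in A$ and $b\in B$, we also have
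$$\partial_u\mathrm{kl}(u,a)\ge c_3,\qquad\partial_u\mathrm{kl}(u,b)\le-c_3.\tag{10}$$
Take $k\ge k_0=1/\nu_0$, $z_0=\lfloor k/2\rfloor$ and $t_0=z_0/k$. Then $|t_0-1/2|\le\nu_0/2$.

*The family of parameters.* Fix $r\in(0,1]$. Divide each copy of $[0,1]^d$ into cubes of side $1/\lceil2r^{-1/s}\rceil$, and call all the resulting cells $Q_j$. For $d=0$ the cells are the points of $F$. In both cases
$$\pi(Q_j)\le\min\{Cr^D,\ 1-\pi_0/2\}.\tag{11}$$
Choose a smooth $\psi:[0,1]^d\to[0,1]$ with support in the interior and with $\psi=1$ on $[1/4,3/4]^d$. For $d=0$ take $\psi=1$. Let $\psi_j$ be its rescaled copy on $Q_j$. For a sign vector $\omega$ and a constant $\nu\le\nu_0/2$, put
$$t_\omega=t_0+\nu r\sum_j\omega_j\psi_j,\qquad\theta_\omega=\big(\mathsf a(t_\omega),\mathsf b(t_\omega),1/2\big).$$
The side of a cube is at least $r^{1/s}/3$, so $t_\omega-t_0$ has $s$-Hölder norm at most $C\nu$. We fix $\nu$ small enough that every $\theta_\omega$ belongs to $\mathcal H$. By Lemma 4.1 i),
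$$R^*_{\theta_\omega}(k)\le C\mathcal E_*,\qquad\text{where }\ \mathcal E_*=\tfrac12P_{t_0}(z_0)e^{-kI_*}.\tag{12}$$

*The cost of a wrong decision.* Let $\psi_j(x)=1$ and $u=c_3\nu kr$. If $\omega_j=1$, then (10) gives
$$k\,\mathrm{kl}\big(t_0,\mathsf a(t_\omega(x))\big)\le kI_*-u,\qquad k\,\mathrm{kl}\big(t_0,\mathsf b(t_\omega(x))\big)\ge kI_* .$$
If $\omega_j=-1$, the roles of $\mathsf a$ and $\mathsf b$ are exchanged. By (8), in both cases
$$\omega_j\big(f_0^{\theta_\omega(x)}(z_0)-f_1^{\theta_\omega(x)}(z_0)\big)\ge\mathcal E_*(e^u-1).\tag{13}$$

*The probability of a wrong decision.* Let $\omega^+$ and $\omega^-$ differ only at $j$, with $\omega_j^\pm=\pm1$. Let $P^\pm$ be the corresponding laws of the data of $n-1$ individuals. We bound $\int\min(dP^+,dP^-)$ from below in two ways.

First, the two laws agree on the event that no covariate falls in $Q_j$. By (11), this event has probability at least $e^{-Cnr^D}$.

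Second, revealing the labels can only increase the Kullback–Leibler divergence, so $KL(P^+,P^-)\le Cn\pi(Q_j)kr^2$. We then apply the inequality $\int\min(dP^+,dP^-)\ge\frac12e^{-KL(P^+,P^-)}$ [13, Lemma 2.6].

Let $\chi_i^\pm$ be the functions in (1) under $\theta_{\omega^\pm}$. The two bounds and the remark after (1) give
$$\chi_i^+(x,z_0)+1-\chi_i^-(x,z_0)\ge\int\min(dP^+,dP^-)\ge\tfrac12e^{-C_4nr^D\min(1,kr^2)}.\tag{14}$$

*Conclusion.* Subtract $R^*_{\theta_\omega}(k)$ from (1). Every pair $(x,z)$ contributes a nonnegative amount. Keep only $z=z_0$ and the points $x$ where some $\psi_j$ equals one; these points have total mass at least $\pi_02^{-d}$. Average over $i$ and $\omega$, pairing $\omega^+$ with $\omega^-$ on $Q_j$. By (12), (13) and (14), some $\omega$ satisfies
$$\frac{R_{\theta_\omega}(\hat Y)}{R^*_{\theta_\omega}(k)}\ge1+c(e^u-1)e^{-C_4nr^D\min(1,kr^2)}.$$
Choose $r=\rho(C_5n,k)$ with $C_5=C_4\max\{1,2/(c_3\nu)\}$. By (2), $C_4nr^D\min(1,kr^2)\le1+u/2$. The ratio is therefore at least $1+c'(e^{u/2}-1)$ for a constant $c'\in(0,1]$. By concavity of $y\mapsto y^{c'}$, this is at least $e^{c'u/2}$. $\square$

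We next deduce the number of tests. Let
$$K_\theta(\varepsilon)=\min\{k\ge3:R_\theta^*(k)\le\varepsilon\}.$$
No classifier reaches risk $\varepsilon$ with $3\le k<K_\theta(\varepsilon)$, even if it knows $\theta$. For finite $S_X$, Lemma 4.1 i) gives, as $\varepsilon\to0$,
$$K_\theta(\varepsilon)=\frac{\log(1/\varepsilon)-\frac12\log\log(1/\varepsilon)}{\min_xI(a(x),b(x))}+O(1).$$

**Corollary 4.3.**

1. *There are constants $j_0,C$ with the following property. If $0<\varepsilon<1/2$ and $n\ge C(\log(1/\varepsilon))^{1+D}$, then a classifier not depending on $\theta$ has $R_\theta(\hat Y)\le\varepsilon$ for every $\theta\in\mathcal H$ and every $k\ge K_\theta(\varepsilon)+j_0$.*
2. *For each integer $j\ge0$ there is $c(j)>0$ such that, for small $\varepsilon$, the same guarantee with $j$ in place of $j_0$ requires $n\ge c(j)(\log(1/\varepsilon))^{1+D}$.*

**Proof.** i) Lemma 4.1 i) gives $R_\theta^*(k+j)\le Ce^{-cj}R_\theta^*(k)$ and $K_\theta(\varepsilon)\le C\log(1/\varepsilon)$. If $\gamma n\ge2k^{1+D}$, then $k\rho(\gamma n,k)\le1$ by (3), so the ratio in Theorem 4.2 i) is bounded by a constant. Choose $j_0$ so that $Ce^{-cj_0}$ times this constant is at most one.

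Let $k_\varepsilon=j_0+\max_\theta K_\theta(\varepsilon)$, and run the classifier of Table 1 on the first $\min(k,k_\varepsilon)$ tests. It has the required risk whenever $\gamma n\ge2k_\varepsilon^{1+D}$.

ii) The proof of Theorem 4.2 ii) uses only parameters with $I(a(x),b(x))\equiv I_*$. For all such parameters, $R_\theta^*(k)\asymp k^{-1/2}e^{-kI_*}$. Let $K$ be the largest value of $K_\theta(\varepsilon)$ among them, and take $k=K+j$. For small $\varepsilon$ we have $k\ge c\log(1/\varepsilon)$, and $R_\theta^*(k)\ge\varepsilon/C(j)$ for all these parameters.

The guarantee and Theorem 4.2 ii) now force $k\rho(Cn,k)\le C'(j)$. For large $k$, (3) turns this into $(Cn)^{-1/(D+1)}\le C'(j)/k$, which is the claim. $\square$

## 5 The critical sample size for finite $S_X$

In this section $d=0$, as in [8]. Table 2 shows that $\Lambda$ drops from order $k$ to order one when $n$ is proportional to $k$. We locate this transition exactly.

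For a nonempty compact set $E\subset A\times B$, define
$$\Phi_0^E(u)=\max_{(a,b)\in E}\{I(a,b)-\mathrm{kl}(u,a)\},\qquad\Phi_1^E(u)=\max_{(a,b)\in E}\{I(a,b)-\mathrm{kl}(u,b)\},$$
$$\Gamma(E)=\max_{0\le u\le1}\min\{\Phi_0^E(u),\Phi_1^E(u)\}.$$
In the spirit of [6], $\Gamma(E)$ is the loss of exponent when one knows only that $(a,b)\in E$. Set
$$\Gamma_1=\max_{a\in A}\Gamma(\{a\}\times B),\qquad\Gamma_2=\Gamma(A\times B).$$
The symmetry $(a,b,u)\mapsto(1-b,1-a,1-u)$ shows that also $\Gamma_1=\max_{b\in B}\Gamma(A\times\{b\})$.

We have $\Gamma_2\ge\Gamma_1>0$. Indeed, take $a\in A$ and $b<b'$ in $B$, so that $I(a,b')>I(a,b)$. For $u$ slightly above $t(a,b)$, both $I(a,b')-\mathrm{kl}(u,a)$ and $I(a,b)-\mathrm{kl}(u,b)$ are positive. Finally, define
$$\lambda_c=\max\left\{\frac{\Gamma_1}{-\log(1-\kappa\pi_0)},\ \frac{\Gamma_2}{-\log(1-\pi_0)}\right\}.$$

**Theorem 5.1.** *Let $S_X$ be finite, and let $k\to\infty$ with $n/k\to\lambda\in(0,\infty)$. Then*
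$$\frac{\Lambda(n,k)}k\longrightarrow\max\big\{0,\ \Gamma_1+\lambda\log(1-\kappa\pi_0),\ \Gamma_2+\lambda\log(1-\pi_0)\big\}.$$
*The limit is positive exactly when $\lambda<\lambda_c$. If $\lambda>\lambda_c$, then $\Lambda(n,k)$ is bounded.*

**Proof.** *Lower bound.* Choose $x_0$ with $\pi(x_0)=\pi_0$ and let $\theta(x_0)=(a,b,\kappa)$, with $(a,b)$ ranging over a set $E$. At the other points, fix a parameter that maximizes $I$ over $A\times B$. By Lemma 4.1 i), $R_\theta^*(k)\le Ck^{-1/2}e^{-kI(a,b)}$. We use two choices of $E$ and of events $\Omega_i$.

- Take $E=\{a\}\times B$ with $\Gamma(E)=\Gamma_1$. Let $\Omega_i$ be the event that no individual other than $i$ has $(X,Y)=(x_0,1)$. Its probability is $(1-\kappa\pi_0)^{n-1}$.
- Take $E=A\times B$. Let $\Omega_i$ be the event that no individual other than $i$ has $X=x_0$. Its probability is $(1-\pi_0)^{n-1}$.

In each case, the law of the other individuals' data given $\Omega_i$ does not depend on $(a,b)\in E$. Hence neither does
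$$\chi(z)=\frac1n\sum_iP(\hat Y_i=1\mid\Omega_i,X_i=x_0,Z_i=z).$$
The argument for (1) gives, for every $z$,
$$R_\theta(\hat Y)\ge\kappa\pi_0P(\Omega_1)\big[P_a(z)\chi(z)+P_b(z)(1-\chi(z))\big].$$
If $\chi(z)\ge1/2$, choose $(a,b)$ attaining $\Phi_0^E(z/k)$. Otherwise choose it attaining $\Phi_1^E(z/k)$. By (8),
$$e^{\Lambda(n,k)}\ge cP(\Omega_1)\exp\big(k\min\{\Phi_0^E(z/k),\Phi_1^E(z/k)\}\big).$$
The functions $\Phi_y^E$ are continuous. Maximizing over $z$ and using $\Lambda\ge0$ gives the lower bound.

*Upper bound.* Fix $\tau\in(0,1/4)$. In the rest of the proof, constants and $o(\cdot)$ terms may depend on $\tau$ and on the sequence $(n,k)$, but they are uniform in $\theta$ and $x$.

To classify individual $1$, with $X_1=x$, consider $J=\{i\ge2:X_i=x\}$. Split it according to the hidden labels into $J_0$ and $J_1$. Split it also into the observable sets $\hat J_0=\{i\in J:Z_i\le k/2\}$ and $\hat J_1=J\setminus\hat J_0$. Say that class $y$ is *represented* if $|\hat J_y|\ge\tau n$. The rule is as follows.

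- If both classes are represented, use the MAP rule with the estimates (5). If $H$ is not positive definite, use the majority vote instead.
- Otherwise form $E=E_0\times E_1$. If class $0$ is represented, $E_0$ is the single point obtained by projecting on $A$ the mean of $Z_i/k$ over $\hat J_0$. If not, $E_0=A$. Define $E_1\subset B$ in the same way. Predict $1$ exactly when $\Phi_0^E(Z_1/k)\le\Phi_1^E(Z_1/k)$.

Let $T$ be the conditional error probability given $X_1=x$ and the other individuals, divided by $\mathcal E_k(\theta(x))$. It suffices to bound the mean of $T$ uniformly in $x$ and $\theta$. Consider the event
$$\mathcal G=\Big\{\sum_{i\ge2}|Z_i/k-q_i|\le nk^{-1/4}\Big\}.$$
Given the covariates and the labels, the sum has mean at most $n/(2\sqrt k)$, and one test changes it by at most $1/k$. McDiarmid's inequality gives $P(\mathcal G^c)\le e^{-n\sqrt k/2}$. Since $T\le e^{Ck}$ by Lemma 4.1 i), the contribution of $\mathcal G^c$ tends to zero.

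An individual placed in the wrong set $\hat J_y$ has $|Z_i/k-q_i|\ge1/2-M$. On $\mathcal G$ there are at most $Cnk^{-1/4}$ such individuals. Thus, on $\mathcal G$ and for large $k$:

- a class that is not represented has $|J_y|\le2\tau n$;
- a represented class has $|J_y|\ge\tau n/2$, and the mean of $Z_i/k$ over $\hat J_y$ is within $o(1)$ of the true parameter of that class.

Suppose first that $\mathcal G$ holds and both classes are represented. Then $N\ge2\tau n$. Since $U_{i2}=(Z_i/k)^2+O(1/k)$,
$$H=\frac1N\sum_{i\in J}\begin{pmatrix}1&q_i\\ q_i&q_i^2\end{pmatrix}+o(1).$$
The average on the right has determinant at least $(\tau/2)^2(1-2M)^2$ and trace at most $2$. So every $r$ is $\mu$-admissible for some $\mu=\mu(\tau)>0$. Apply Lemma 4.1 ii), and Theorem 3.1 ii) with $r=1/k$ and $\sigma^2=k/n$. This case contributes $O(1)$ to the mean of $T$.

Suppose next that $\mathcal G$ holds and some class is not represented. The true pair $(a,b)$ is within $o(1)$ of $E$. The functions $\mathrm{kl}(u,\cdot)$ are Lipschitz on $[m,1-m]$, uniformly in $u$, and hence $I$ is Lipschitz. If the rule predicts $1$ at $z$, then $\Phi_0^E(z/k)\le\Gamma(E)$, and (8) gives
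$$P_a(z)\le\exp\{-kI(a,b)+k\Gamma(E)+o(k)\}.$$
If it predicts $0$, the same bound holds for $P_b(z)$. Summing over $z$ and using Lemma 4.1 i), we get $T\le e^{k\Gamma(E)+o(k)}$.

If exactly one class is represented, then $\Gamma(E)\le\Gamma_1$ and $|J_y|\le2\tau n$ for some $y$. If none is, then $\Gamma(E)=\Gamma_2$ and $|J|\le2\tau n$. A variable $S\sim\mathrm{Bin}(n-1,q)$ satisfies
$$P(S\le2\tau n)\le\tau^{-2\tau n}E\tau^S=\tau^{-2\tau n}\big(1-(1-\tau)q\big)^{n-1}.$$
We have $q\ge\kappa\pi_0$ for $|J_y|$ and $q\ge\pi_0$ for $|J|$. Altogether,
$$e^{\Lambda(n,k)}\le O(1)+\tau^{-2\tau n}e^{o(k)}\Big[e^{k\Gamma_1}\big(1-(1-\tau)\kappa\pi_0\big)^n+e^{k\Gamma_2}\big(1-(1-\tau)\pi_0\big)^n\Big].$$
Take logarithms, divide by $k$, let $k\to\infty$ and then let $\tau\to0$. This gives the upper bound for the limit. If $\lambda>\lambda_c$, a small fixed $\tau$ makes the second term tend to zero, so $\Lambda(n,k)$ is bounded. $\square$

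## 6 Discussion

We have extended the guarantee of [8] to a classifier computed from the data, allowed continuous covariates, and shown that the resulting risk bound and number of tests are optimal in the senses stated above. In the finite case, the critical sample size is set by the rare samples that contain no other individual of a given class at a given covariate value. These events matter because we bound the error probability itself, as [8] does. They are invisible in statements that hold with probability tending to one, such as those for the plug-in rule in [7].

Some questions remain. For $0<d\le s$ we locate the transition at $n\asymp k$ only up to constants. For $d=0$ we do not know whether $\Lambda$ is bounded at $\lambda=\lambda_c$. The tuning of the classifier uses the constants that define the model class, including the smoothness $s$, and we have not studied adaptation to them.
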